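# Randomized backward selection: one path for all model sizes, with control of multicollinearity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the pruning of a fitted linear predictor under an arbitrary design. We give a randomized backward selection whose coefficients form a martingale with nested supports, fixed signs and fixed $\ell_1$ norm. At time $t$ the expected prediction loss has grown by at most $t$ times the squared $\ell_1$ norm. The expected inverse Gram matrix of the retained variables, taken on the hyperplane of fixed $\ell_1$ norm, is dominated by a ridge resolvent. Thus pruning controls multicollinearity as well as size. The same path has, at every $t$, an expected size that is worst-case optimal for the given spectrum to within one variable. Prescribed sizes $K$ are handled simultaneously at a cost of $O(\sqrt{K\log K})$ variables.

## 1 Introduction

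Assume that a regression has been fitted with a design matrix $Z\in\mathbb R^{n\times p}$, and that the estimator $\tilde\beta$ has $\tilde K$ non-zero coordinates, more than we wish to keep. Write $\|\mathbf y\|^2=n^{-1}\sum_iY_i^2$ for the empirical norm and $E^*$ for expectation over an auxiliary randomization. Bickel, Ritov and Tsybakov (2008) delete coordinates one at a time, at random. Their main theorem states that, for columns of norm 1, the estimator $\widehat\beta$ left with $K$ coordinates satisfies, for all $\mathbf f\in\mathbb R^n$,

$$E^*\|\mathbf f-Z\widehat\beta\|^2\le\|\mathbf f-Z\tilde\beta\|^2+t\,\|\tilde\beta\|_1^2 \tag{1}$$

with $t=1/(K-1)-1/(\tilde K-1)$. We call $t$ in (1) the *tolerance*. Maurey's sampling argument, cf. Pisier (1981), gives $t=1/K$.

Smaller tolerances are now known. Let $\lambda_1\ge\lambda_2\ge\dots$ be the eigenvalues of the weighted covariance matrix of the columns, defined in Section 3, and let

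$$d(t)=\sum_j\frac{\lambda_j}{\lambda_j+t}$$

be the effective dimension. Wang and Li (2026) obtain the sharp design-free tolerance $(\tilde K-K)/(K(\tilde K-1))$ and extend it to procedures that preserve given linear statistics. Preserving $k$ principal components gives them the tolerance $(K-k)^{-1}\sum_{j>k}\lambda_j$, where $k$ has to be matched to $K$. For quadrature with positive weights, Neumayer, Schäfer and Ullrich (2026) obtain a bound of the form $k^{-1}\sum_{j>k}\lambda_j$ with about $2.62k$ nodes, improving on Hayakawa, Oberhauser and Lyons (2022).

More is known if signs and $\ell_1$ norm are given up, cf. Bach (2017), Belhadji, Bardenet and Chainais (2020). In particular, under determinantal sampling the expected inverse of a principal submatrix equals a ridge resolvent (Mutný, Dereziński and Krause, 2020). Backward versions of such sampling are studied by Dereziński and Warmuth (2018).

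Two practical matters are left open by the sign-preserving results above. The size of the model is seldom known in advance, so one wants a single nested sequence of models that is sharp throughout. Also, the selected variables are usually refitted, and a small model may still be nearly collinear.

The purpose of this paper is to settle both matters with one procedure. Our main result is a matrix inequality, modelled on the determinantal identity, which holds along an entire path that preserves signs and $\ell_1$ norm. Section 2 shows by an example that ordinary backward selection cannot serve. Section 3 defines the procedure and proves the upper and lower bounds. Section 4 gives three applications.

## 2 Backward selection: an example

Ordinary backward selection drops the variable whose removal least increases the residual sum of squares (RSS), and then refits. It has recovery guarantees when the residual is small relative to the conditioning of the design, cf. Couvreur and Bresler (2000), Ament and Gomes (2021). For general designs it satisfies no useful bound of the form (1).

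**Example 1.** Let $a_1,\dots,a_N,\phi_1,\dots,\phi_N$ be orthonormal for $\|\cdot\|$. Put

$$\bar a=N^{-1/2}\sum_ia_i,\qquad \epsilon_l^2=2^{l-N}/N,\qquad g_l=\bar a+\epsilon_l\phi_l,\qquad \alpha_l=(2/3)^{N+1-l}.$$

The columns are the $a_i$ and the $g_l/\|g_l\|$, $l=1,\dots,N$. The response is

$$\mathbf y=Z\tilde\beta=\alpha_1\bar a+\tfrac12\sum_{l=1}^N\alpha_lg_l .$$

Then $\|\tilde\beta\|_1\le(2/3)^N\sqrt N+\sqrt{1+1/N}$, which tends to 1.

Suppose that exactly $g_1,\dots,g_{l-1}$ have been dropped. The least squares fit is $\alpha_l\bar a+\frac12\sum_{k\ge l}\alpha_kg_k$. Dropping $g_k$ increases the RSS by $\alpha_k^2\epsilon_k^2/4$, which is smallest for $k=l$. Dropping any $a_i$ increases it by

$$\frac{\alpha_l^2/N}{1+N^{-1}\sum_{k\ge l}\epsilon_k^{-2}}=\frac{\alpha_l^2\epsilon_l^2}{2}.$$

Hence $g_l$ goes next, and after $N$ steps only the $a_i$ remain. The model of size $K\le N$ therefore has RSS at least $1-K/N$. For fixed $K$ this tends to 1, whereas Maurey's bound is about $1/K$.

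The trouble is that refitting lets the $\ell_1$ norm grow to $\sqrt N$. We shall keep the refitting, hold the $\ell_1$ norm fixed, and randomize the choice of the variable.

## 3 Randomized backward selection

Let $Z$ and $\tilde\beta$ be arbitrary, with $\tilde K\ge2$. We construct estimators $\widehat\beta_t$, $t\ge0$, such that:

- (A) $\widehat\beta_t$ satisfies (1);
- (B) the supports are nested, and signs and $\ell_1$ norm are preserved;
- (C) the number of variables is at most about $d(t)$;
- (D) the retained variables are not too collinear.

*Notation.* Discard the zero coordinates of $\tilde\beta$. Let $|\cdot|$ be the Euclidean norm, $e_j$ the coordinate vectors, $\mathbf 1$ the vector of ones and $Z_j$ the columns of $Z$. Put

$$w_j=\frac{|\tilde\beta_j|}{\|\tilde\beta\|_1},\qquad z_j=\frac{\operatorname{sign}(\tilde\beta_j)Z_j}{\sqrt n},\qquad v_j=z_j-\sum_iw_iz_i .$$

Let $V$ have columns $v_j$, and let $W=\operatorname{diag}(w)$ and $C=VWV'$. The $\lambda_j$ are the eigenvalues of $C$. If $\|Z_j\|\le1$ for all $j$, then $\operatorname{tr}C\le1$ and $d(t)\le1/t$.

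A probability vector $x$ represents the estimator $\beta(x)_j=\|\tilde\beta\|_1\operatorname{sign}(\tilde\beta_j)x_j$. Since $Vw=0$, any random $x$ with $E^*x=w$ satisfies

$$E^*\|\mathbf f-Z\beta(x)\|^2=\|\mathbf f-Z\tilde\beta\|^2+\|\tilde\beta\|_1^2\,E^*|Vx|^2. \tag{2}$$

*Definition of the refit.* Fix a subspace $L\subseteq\{h:\mathbf 1'h=0\}$ of codimension $r$ in $\mathbb R^{\tilde K}$. The *basic procedure* has $r=1$. Another choice is needed only in Theorem 2(iii). For a set $S$ of indices let

$$L_S=\{h\in L:\operatorname{supp}h\subseteq S\},\qquad \mathcal A_S=\{x\in w+L:\operatorname{supp}x\subseteq S\},$$

and let $m_S=\dim L_S\ge|S|-r$. We meet only sets for which $\mathcal A_S\neq\emptyset$ and $V$ is injective on $L_S$.

Let $x_S$ minimize $|Vx|$ over $\mathcal A_S$. Call $S$ *admissible* if $x_S$ is strictly positive on $S$. If the columns of $U$ form a basis of $L_S$, put $H_S=U(U'V'VU)^{-1}U'$, with $H_S=0$ when $m_S=0$. This is the inverse Gram matrix on $L_S$. Equivalently,

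$$a'H_Sa=\max_{h\in L_S}\{2a'h-|Vh|^2\}. \tag{3}$$

We have $H_S\mathbf 1=0$ and $H_SV'VH_S=H_S$. The matrix $P_S=VH_SV'$ is an orthogonal projection of rank $m_S$.

*Definition of a push.* For admissible $S$ and $j\in S$ put

$$\rho_j(S)=\max_{i\in S}\frac{(H_S)_{ij}}{(x_S)_i}\ \ge\ \frac{(H_S)_{jj}}{(x_S)_j}. \tag{4}$$

This number is zero exactly when $H_Se_j=0$. Suppose it is positive. Write $x_T(u)=x_T-uH_Te_j$, which is the minimizer of $|Vx|^2+2ux_j$ over $\mathcal A_T$. A *push on $j$* consists of the following steps.

1. Set $T=S$ and $u=1/\rho_j(S)$.
2. Replace $T$ by the support of $x_T(u)$. By the minimizing property, the vector $x_T(u)$ does not change. If now $uH_Te_j=0$, stop and output $T$.
3. Otherwise $u$ is an interior point of the compact interval $\{u'\ge0:x_T(u')\ge0\}$. Replace $u$ by a random endpoint of this interval, chosen so that its mean is $u$. Go to step 2.

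Each visit to step 2 removes an index or stops, so the push ends after a bounded number of steps. Its output is admissible. The first visit removes an index at which $H_Se_j\in L_S$ is non-zero. Hence the output satisfies $m_T\le m_S-1$.

Step 1 is the radial move used by Wang and Li (2026), in the direction of the usual backward update, cf. Hassibi and Stork (1993). Choosing an endpoint so as to preserve the mean is familiar from Deville and Tillé (2004). The new element is the continuation in steps 2 and 3, which yields the matrix inequality.

*Definition of the selection procedure.* The polytope $\{x\in w+L:x\ge0,\ Vx=0\}$ contains $w$. Draw a random vertex $x$ of it with mean $w$, and let $S_0$ be its support. Since $x$ is a vertex, $V$ is injective on $L_{S_0}$. Thus $S_0$ is admissible and $x_{S_0}=x$. For linearly independent columns this step does nothing.

From $S_0$, run the continuous-time Markov chain $S_t$ which, in state $S$, performs a push on each $j\in S$ at rate $\rho_j(S)$. Put $\widehat\beta_t=\beta(x_{S_t})$.

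For $K\ge r$, let $\widehat\beta^{(K)}$ be the first estimator on this path with at most $K$ non-zero coordinates. It exists because $|S|>r$ implies $H_S\ne0$. Let $R_K$ be the value of $E^*|Vx|^2$ at that moment.

Each deletion requires a rank-one update of $H$. Given $S_0$ and the Gram matrix, the whole path therefore costs $O(\tilde K^3)$ operations. The basic procedure has no tuning parameter and computes no eigenvalues.

**Theorem 1.** *For every $Z$ and $\tilde\beta$ the following hold.*

*(i) The process $\widehat\beta_t$ is a martingale with mean $\tilde\beta$ and decreasing supports. Its non-zero coordinates have the signs of $\tilde\beta$, and $\|\widehat\beta_t\|_1=\|\tilde\beta\|_1$. For every $t\ge0$, the estimator $\widehat\beta_t$ satisfies (1).*

*(ii) For every $t>0$, in the order of positive semidefinite matrices,*

$$E^*H_{S_t}\preceq(V'V+tW^{-1})^{-1}. \tag{5}$$

*Consequently,*

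$$E^*|S_t|\le r+d(t),\qquad E^*\operatorname{tr}H_{S_t}\le1/t .$$

*(iii) For $r\le K<\tilde K$, the estimator $\widehat\beta^{(K)}$ is unbiased and satisfies (1) with tolerance*

$$R_K\le\frac{\tilde K-K}{(K-r+1)(\tilde K-r)}\operatorname{tr}C .$$

Let $\mathcal G$ be the generator of the chain. Thus $\mathcal G\varphi(S)=\sum_j\rho_j(S)[E^*\varphi(T_j)-\varphi(S)]$, where $T_j$ is the output of a push on $j$. When the state $S$ is clear, we write $x,H,m$ for $x_S,H_S,m_S$.

**Lemma 1.** *At every admissible $S$ we have $\mathcal Gx=0$ and $\mathcal G|Vx|^2\le1$. For a matrix $A$ with $\tilde K$ rows, put*

$$F=\det(I+A'HA),\qquad J=(I+A'HA)^{-1},\qquad y_j=A'He_j .$$

*Then*

$$\mathcal GF\le-F\sum_{j\in S}\frac{y_j'Jy_j}{x_j}. \tag{6}$$

*Proof.* During a push on $j$ we follow three functions of the pair $(T,u)$:

$$\xi=x_T(u),\qquad \mathcal E=|V\xi|^2+u\xi_j,\qquad H^\circ=H_T-\frac{u}{(x_T)_j}H_Te_je_j'H_T .$$

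We set $H^\circ=H_T$ if $j\notin T$. If $j$ survives step 2, then $(x_T)_j=\xi_j+u(H_T)_{jj}>0$, so $H^\circ$ is well defined. Since $Vx_T$ is orthogonal to $VL_T$,

$$\mathcal E=|Vx_T|^2+u^2(H_T)_{jj}+u\big((x_T)_j-u(H_T)_{jj}\big)=|Vx_T|^2+u(x_T)_j .$$

For fixed $T$, both $\xi$ and $\mathcal E$ are affine in $u$. So is $F^\circ=\det(I+A'H^\circ A)$, because $H^\circ$ moves in a direction of rank one. Step 3 therefore preserves the conditional means of $\xi$, $\mathcal E$ and $F^\circ$.

Step 2 leaves $\xi$ and $\mathcal E$ unchanged. We claim that $H^\circ$ is positive semidefinite and does not increase in this step. If $\xi_j>0$, the Sherman–Morrison formula gives

$$a'H^\circ a=\max_{h\in L_T}\Big\{2a'h-|Vh|^2-\frac{u}{\xi_j}h_j^2\Big\}.$$

Step 2 keeps $u$ and $\xi_j$ and can only shrink $L_T$, which proves the claim in this case. If $\xi_j=0$ on entering step 2, then $u=(x_T)_j/(H_T)_{jj}$, and so $H^\circ=H_{T\setminus\{j\}}$. The claim then follows from (3). Hence $F^\circ$ does not increase in step 2.

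When the push stops, $\xi=x_T$, $H^\circ=H_T$ and $\mathcal E\ge|Vx_T|^2$. Comparison with the values after step 1 gives

$$\rho_j(E^*x_T-x)=-He_j,\qquad \rho_j\big(E^*|Vx_T|^2-|Vx|^2\big)\le x_j,$$

and, by the matrix determinant lemma,

$$\rho_j\big(E^*F(T)-F(S)\big)\le-F(S)\,y_j'Jy_j/x_j .$$

If $\rho_j=0$, then $He_j=0$ and these relations hold with left sides zero. Sum over $j\in S$, using $H\mathbf 1=0$ and $\sum_jx_j=1$. ∎

*Proof of Theorem 1.* The state space is finite, so Dynkin's formula applies throughout. By Lemma 1, $x_{S_t}$ is a martingale. Since $Vx_{S_0}=0$, we also have $E^*|Vx_{S_t}|^2\le t$. Together with (2), this proves (i).

To prove (ii), let $M=(V'V+tW^{-1})^{-1}$ and fix a vector $a$. Put

$$\eta=VMa,\qquad g=W^{-1}Ma,\qquad a_s=V'\eta+sg,$$

so that $a_t=a$. Apply (6) with the single column $A=a_s$. In this case $F=1+a_s'Ha_s$ and $FJ=1$. With $y_j=a_s'H_{S_s}e_j$ we obtain

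$$\frac{d}{ds}E^*\,a_s'H_{S_s}a_s\le E^*\sum_{j\in S_s}\Big(2g_jy_j-\frac{y_j^2}{x_j}\Big)\le E^*\sum_jx_jg_j^2=g'Wg .$$

At $s=0$ we have $a_0'H_{S_0}a_0=\eta'P_{S_0}\eta\le|\eta|^2$. Therefore

$$E^*a'H_{S_t}a\le|\eta|^2+t\,g'Wg=a'Ma,$$

which is (5). The size bound follows from $|S|\le r+\operatorname{tr}(VH_SV')$ and $VMV'=C(C+tI)^{-1}$. The trace bound follows from $M\preceq W/t$.

For (iii), unbiasedness follows by optional stopping. We next bound the total rate $\rho=\sum_j\rho_j(S)$ from below. Let $0\preceq\Gamma\preceq I$ with $\operatorname{tr}\Gamma\le m$, and let $\mu\in\mathbb R^n$. Since $H\mathbf 1=0$,

$$m-\operatorname{tr}\Gamma\le\operatorname{tr}\big((I-\Gamma)P_S\big)=\sum_{j\in S}\big\langle(I-\Gamma)(v_j-\mu),\,VHe_j\big\rangle .$$

The Cauchy–Schwarz inequality, the identity $|VHe_j|^2=H_{jj}$ and (4) give

$$(m-\operatorname{tr}\Gamma)^2\le\rho\sum_jx_j\,|(I-\Gamma)(v_j-\mu)|^2. \tag{7}$$

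Let $\psi(S)$ be the expected increase of $|Vx|^2$ from state $S$ until the size is at most $K$, and write $b=\mathcal G|Vx|^2\le1$. Then $R_K=E^*\psi(S_0)$. We have $\psi=\mathcal G\psi=0$ when $|S|\le K$, and $\mathcal G\psi=-b$ otherwise. By Dynkin's formula,

$$\text{if }\varphi\ge0\text{, and }\mathcal G\varphi\le-b\text{ whenever }|S|>K,\text{ then }\psi\le\varphi. \tag{8}$$

Put $k=K-r+1$, so that $|S|>K$ implies $m\ge k$. Let

$$c(S)=\sum_jx_j|v_j-Vx|^2=\sum_jx_j|v_j|^2-|Vx|^2 .$$

Then $\mathcal Gc=-b$, and (7) with $\Gamma=0$, $\mu=Vx$ gives $\rho c\ge m^2$.

Define $\gamma(m)=(m-k+1)/(km)$ for $m\ge k$, and $\gamma(m)=0$ otherwise. This function is non-decreasing and at most $1/k$. For $m\ge k$ it satisfies $m^2[\gamma(m)-\gamma(m-1)]=1-\gamma(m-1)$. Every push lowers $m$, so for $|S|>K$,

$$\mathcal G(c\gamma)\le-\gamma(m-1)b-\rho c\,[\gamma(m)-\gamma(m-1)]\le-\gamma(m-1)b-1+\gamma(m-1)\le-b .$$

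By (8),

$$\psi(S)\le c(S)\gamma(m_S). \tag{9}$$

It remains to note that $m_{S_0}\le\tilde K-r$ and $E^*c(S_0)=\operatorname{tr}C$. ∎

Consider the basic procedure with columns of norm 1. The bound in (iii) is smaller than that of Bickel, Ritov and Tsybakov by at least the factor $(K-1)/K$. This constant and the recursion for $\gamma$ are not new: they appear in Wang and Li (2026) and in concurrent work cited there. The point of (iii) is that the path satisfying (5) retains this constant.

The trace bound in (ii) is stronger than a count of variables. Let $\kappa_1\ge\dots\ge\kappa_{|S|}$ be the eigenvalues of the Gram matrix $Z_S'Z_S/n$. Interlacing and the Cauchy–Schwarz inequality give

$$\operatorname{tr}H_S\ge\sum_{i<|S|}\frac1{\kappa_i}\ge\frac{(|S|-1)^2}{|S|}\ge|S|-2 .$$

At Maurey's tolerance $t=1/K$, the number $K$ therefore bounds the expected sum of the reciprocals of all these eigenvalues but the smallest.

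Large coordinates can be kept intact if $K$ is given. Fix the $h<K$ coordinates with $w_j>1/K$, and prune the others to size $K-h$. By (iii), the tolerance is at most

$$\Big(\frac{K-h}{K}\Big)^2\frac{\tilde K-K}{(K-h)(\tilde K-h-1)}\le\frac{\tilde K-K}{K(\tilde K-1)}.$$

The 2008 theorem states this property with the threshold $1/(\tilde K-1)$. That threshold is valid for one deletion but not in general, since more than $K$ of the $w_j$ may exceed it.

We now turn from expected sizes to prescribed sizes.

**Theorem 2.**

*(i) For the basic procedure, $R_K\le t$ whenever $K\ge2d(t)+1$.*

*(ii) For the basic procedure with all $\|Z_j\|\le1$, and for $K>d(t)$,*

$$R_K\le t+\frac1K\exp\Big\{-\frac{(K-d(t))^2}{2K}\Big\}.$$

*(iii) There is a subspace $L$ with $r\le2$, depending only on $Z$ and $\tilde\beta$, such that $R_K\le t$ for all pairs $(K,t)$ satisfying*

$$K\ge d(t)+3+\sqrt{8K\log K}.$$

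*Proof.* We may assume $C\ne0$, since otherwise $R_K=0$. Fix $t>0$ and put $d=d(t)$ and $\Gamma=C(C+tI)^{-1}$. Let

$$q_j=|(I-\Gamma)v_j|^2,\qquad \bar q=\sum_jw_jq_j=t\operatorname{tr}\big(\Gamma(I-\Gamma)\big)\le td,\qquad \ell_t(x)=\frac1{\bar q}\sum_jx_jq_j .$$

Write $\ell=\ell_t(x_S)$. Let $k$ be an integer with $d<k\le K-r+1$. Then $\psi(S)=0$ unless $m_S\ge k$.

First take $\varphi(S)=\bar q\,\ell\sum_{i=k}^{m_S}(i-d)^{-2}$, an empty sum being zero. Since $\mathcal G\ell=0$ and every push lowers $m$, inequality (7) with $\mu=0$ gives

$$\mathcal G\varphi\le-\rho\,\bar q\,\ell\,(m-d)^{-2}\le-1\qquad\text{for }|S|>K.$$

If $k>d+1$, then (8) yields

$$\psi(S)\le\frac{td\,\ell_t(x_S)}{k-d-1}. \tag{10}$$

Take $k=K$ and use $E^*\ell_t(x_{S_0})=1$. This proves (i).

Next consider an auxiliary chain $\bar S_s$, started at $S_0$, with generator $\ell\,\mathcal G$. Under this chain $x$ is again a martingale, so $E^*\ell=1$ at all times. Since $\mathcal G\psi\ge-1$ everywhere, Dynkin's formula gives

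$$R_K\le t+E^*\psi(\bar S_t). \tag{11}$$

We show that $m_{\bar S_t}$ has a Poisson tail. For $\theta>0$ put

$$A_s=\sqrt\theta\,V'\big(\Gamma+(s/t)(I-\Gamma)\big),\qquad g_j=\sqrt\theta\,(I-\Gamma)v_j/t .$$

Let $F_s$, $J$ and $y_j$ be as in Lemma 1 with $A=A_s$. Then $\partial_sF_s=2F_s\sum_{j\in S}g_j'Jy_j$. If $\ell>0$, then (6) and $0\prec J\preceq I$ give

$$\partial_sF_s+\ell\,\mathcal GF_s\le F_s\sum_{j\in S}\Big(2g_j'Jy_j-\frac{\ell}{x_j}y_j'Jy_j\Big)\le\frac{F_s}{\ell}\sum_jx_j|g_j|^2=\frac{\theta\bar q}{t^2}F_s .$$

If $\ell=0$, then $g_j=0$ on $S$ and the left side vanishes, so the final bound still holds. At the two ends,

$$F_0=\det(I+\theta\,\Gamma P_S\Gamma)\le e^{\theta\operatorname{tr}\Gamma^2},\qquad F_t=(1+\theta)^{m_S}.$$

Since $\operatorname{tr}\Gamma^2+\bar q/t=d$, Gronwall's inequality gives $E^*(1+\theta)^{m_{\bar S_t}}\le e^{\theta d}$. Choosing $1+\theta=k/d$, we obtain

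$$P^*(m_{\bar S_t}\ge k)\le e^{k-d}(d/k)^k\le\exp\{-(k-d)^2/(2k)\}. \tag{12}$$

Under the assumptions of (ii), $c(S)\le\sum_jx_j|z_j|^2\le1$. Hence $\psi\le1/K$ by (9). Now (11) and (12), with $k=K$, prove (ii).

For (iii), define $t_i$ by $d(t_i)=i$ for the integers $1\le i<\operatorname{rank}C$. Put

$$\ell^*=\sum_i\frac{\ell_{t_i}}{i(i+1)},\qquad L=\{h:\mathbf 1'h=0,\ \ell^*(h)=0\}.$$

Every admissible $S$ has $\ell^*(x_S)=\ell^*(w)\le1$. Thus $\ell_{t_i}(x_S)\le i(i+1)$ for all $i$.

Given $(K,t)$ as in (iii), put $i=\lceil d(t)\rceil+1$ and $k=K-1$. Then $k-i\ge\sqrt{8K\log K}\ge2$. If $i\ge\operatorname{rank}C$, then $m_{S_0}\le\operatorname{rank}C<k$, and $R_K=0$.

Otherwise apply (10)–(12) at $t_i$. We get $\psi\le i^2(i+1)t_i\le K^3t_i$, and the probability in (12) is at most $K^{-4}$. Hence $R_K\le(1+1/K)t_i$. Finally,

$$d\big((1+1/K)t_i\big)\ge\frac{iK}{K+1}>i-1\ge d(t).$$

Since $d$ is decreasing, $(1+1/K)t_i<t$. ∎

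It is natural to ask whether fewer variables would suffice for a procedure built for a single $t$, with no requirement on nesting, signs or collinearity. In the worst case over designs with given spectral bounds, the saving in expected size is at most one variable. The proof rests on the classical variance bound in terms of inclusion probabilities from survey sampling.

**Theorem 3.** *Let $N\ge2$, $\bar\lambda_1\ge\dots\ge\bar\lambda_N>0$ and $t,\epsilon>0$. There are a design with $N$ columns of equal norm and a vector $\tilde\beta$, with $\lambda_j\le\bar\lambda_j$ for $j\le N$, such that every random vector $\widehat\beta$ satisfying (1) for all $\mathbf f$ has*

$$E^*|\operatorname{supp}\widehat\beta|\ge\sum_{j=1}^N\frac{\bar\lambda_j}{\bar\lambda_j+t}-\epsilon .$$

*Proof.* Put $p_j=\bar\lambda_j/(\bar\lambda_j+t)$ and $\tilde\beta_j=w_j=\alpha p_j^2/\bar\lambda_j$, where $\alpha$ makes the sum of the $w_j$ equal to 1. Let $s_j=(\bar\lambda_j/w_j)^{1/2}$ and $s=\sum_js_je_j$. With $n=N+1$ and $B>0$, take

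$$z_j=s_je_j-s/2+Be_{N+1}.$$

These vectors have equal norms. Also $C\preceq\operatorname{diag}(\bar\lambda_1,\dots,\bar\lambda_N,0)$, which gives $\lambda_j\le\bar\lambda_j$. Put $\delta=|s|^2/(4B^2)$. The triangle and Cauchy–Schwarz inequalities give, for every $h$,

$$\sum_js_j^2h_j^2\le(1+\delta)\Big|\sum_jh_jz_j\Big|^2 .$$

In particular, $Z$ is injective. Inequality (1) for all $\mathbf f$ forces $E^*\|Z(\widehat\beta-w)\|^2\le t$ and $E^*Z\widehat\beta=Zw$. Hence $E^*\widehat\beta=w$.

Let $\pi_j=P^*(\widehat\beta_j\ne0)$. The Cauchy–Schwarz inequality gives $E^*\widehat\beta_j^2\ge w_j^2/\pi_j$. Using $1/\pi_j\ge1/p_j+(p_j-\pi_j)/p_j^2$, we find

$$(1+\delta)t\ge\sum_jw_j\bar\lambda_j\Big(\frac1{\pi_j}-1\Big)\ge t+\alpha\sum_j(p_j-\pi_j).$$

Choose $B$ so large that $\delta t/\alpha\le\epsilon$. ∎

Rescaling these columns to norm 1 multiplies $t$ and the eigenvalues by a common factor, and leaves the bound unchanged.

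The scope of these results should be noted. The procedure uses the design, whereas the 2008 procedure does not. The bounds concern one random path, and hold in expectation at each $t$ and $K$. We do not know whether the term $\sqrt{K\log K}$ in Theorem 2(iii) can be replaced by a constant.

## 4 Examples

**Example 2 (Refitting).** Suppose a second response $\mathbf f+\varepsilon$ is observed at the same design. Assume that $\varepsilon$ is independent of $\tilde\beta$ and of the randomization, with mean 0 and covariance $\sigma^2I$. Run the basic procedure. Then refit on $S_t$ by least squares, subject to $\sum_j\operatorname{sign}(\tilde\beta_j)\beta_j=\|\tilde\beta\|_1$.

Given $S_t$, the sign-adjusted coefficients have covariance $\sigma^2H_{S_t}/n$. By (5), the conditional variance of the prediction at *any* feature vector $a$, inside or outside the design, has $E^*$-mean at most

$$\frac{\sigma^2}{nt}\sum_jw_ja_j^2\le\frac{\sigma^2\max_ja_j^2}{nt}.$$

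Since $\widehat\beta_t$ is feasible for the refit, the prediction risk given $\tilde\beta$ is at most

$$\|\mathbf f-Z\tilde\beta\|^2+t\|\tilde\beta\|_1^2+\sigma^2d(t)/n .$$

No rule that ignores the design and sometimes keeps two variables has such a variance bound. Some pair is kept with positive probability, and those two sign-adjusted columns can be made arbitrarily close.

**Example 3 (Polynomial decay).** Suppose $\lambda_j\le cj^{-2}$. Then $d(t)\le(\pi/2)\sqrt{c/t}$. Theorem 2(iii) gives, along one path,

$$R_K\le(\pi^2/4+o(1))\,c/K^2 .$$

By Theorem 3, the constant $\pi^2/4\approx2.47$ cannot be lowered over this class, even by a procedure built for a single $K$. For $\tilde K\gg K$, the bound of Wang and Li quoted in the Introduction gives the constant 4, with $k$ optimized separately for each $K$.

**Example 4 (Interactions of step functions).** Cut the range of each variable into $2^\nu$ cells. Let each column be an unnormalized product of at most $q$ step functions of distinct variables, with values in $\{0,1\}$ and one jump each, located at a cell boundary. Suppose that $g$ different sets of variables occur. The design points are arbitrary.

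Each step function is a sum of at most $\nu+1$ indicators of dyadic intervals, and each point lies in $\nu+1$ such intervals. Hence $Z=\Phi\Psi$ for zero-one matrices $\Phi$ and $\Psi$. Each row of $\Phi$ has at most $g(\nu+1)^q$ ones, and each column of $\Psi$ has at most $(\nu+1)^q$.

Changing signs and centring multiply $n^{-1/2}ZW^{1/2}$ on the right by a contraction. The nuclear norm of $VW^{1/2}$ therefore satisfies

$$\sum_j\sqrt{\lambda_j}\le n^{-1/2}\|\Phi\|_F\,\|\Psi W^{1/2}\|_F\le\sqrt g\,(\nu+1)^q .$$

Since $\lambda/(\lambda+t)\le\frac12\sqrt{\lambda/t}$, Theorem 2(i) gives

$$R_K\le\frac{g(\nu+1)^{2q}}{(K-1)^2}\qquad\text{for all }K\ge2 .$$

The basic procedure attains this quadratic rate without using the structure of the columns.
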